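# The Corruption Thresholds of Perfect Privacy and Pure Differential Privacy in Actively Secure Multiparty Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eriguchi, Ichikawa, Kunihiro, and Nuida define unconditional security for differentially private multiparty computation against active adversaries. Their definition demands an exact simulation of the adversary's view but tolerates wrong outputs, and they achieve it when $t<n/3$ of the $n$ parties are corrupted. We determine how far this bound can be raised, for static corruptions in a synchronous network with private channels and broadcast. For $n\ge4$, all functions can be computed with perfect privacy and arbitrarily small error if and only if $n\ge 3t-1$. The impossibility holds even if protocols may abort and every pair of parties has oblivious transfer. For example, if $n\ge 9$ is odd and $n\le 3t-2$, then in every perfectly private protocol for a majority vote, each party's output is independent of the other votes. In contrast, pure differential privacy is achievable with any honest majority. For $t<n/2$ and $\eta>0$, we compile any circuit for an $(\epsilon,0)$-differentially private mechanism into an $(\epsilon+2\eta,0)$-differentially private protocol. The protocol delivers the correct output except with probability $\eta$, at a cost polynomial in $n$, the circuit size, and $\log(1/\eta)$.

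**Index Terms**—Differential privacy, secure multiparty computation, active security, perfect privacy.

## 1 Introduction

Secure multiparty computation (MPC) lets parties run a differentially private mechanism [3] without a trusted curator [2]. When corrupted parties may deviate from the protocol and no computational assumption is made, the first question is how many of them can be tolerated.

There are two classical answers. Perfect security is possible for $t<n/3$ [4]. Given broadcast, statistical security is possible for $t<n/2$ [5]. The second result permits a rare event in which both correctness and privacy fail. Some failure of correctness is unavoidable for $t\ge n/3$ (see [6]), but that does not tell us whether privacy must also fail.

The distinction matters for differential privacy. A noisy answer is already inaccurate with some probability, so a rare wrong output costs little. A rare privacy failure, however, turns a pure guarantee $(\epsilon,0)$ into an approximate one $(\epsilon,\delta)$. The definition of Eriguchi et al. [1, Definition 2] has this asymmetry. It requires the real and simulated views to be identically distributed, while accuracy is required only with probability $1-\beta$. They meet it for $t<n/3$ by using perfectly secure subprotocols.

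Two questions remain. Can an honest majority keep privacy perfect and confine all errors to the output? If not, can it still provide pure differential privacy with the accuracy of a trusted curator?

### 1.1 Our Results

We answer the first question negatively and the second positively. Throughout, adversaries are static, active, and computationally unbounded. The network is synchronous, with private channels and broadcast.

#### 1.1.1 Impossibility of Perfect Privacy

Let $4\le n\le 3t-2$. We show that a perfectly private protocol for a clamped sum $\min\{\sum_i x_i,\tau\}$, with $\tau$ below roughly two thirds of the maximum sum, cannot distinguish the value $1$ from the value $\tau$ (Theorem 1). Hence the definition of [1] forces error $n/3-O(1)$ on a query of sensitivity one, for all $\epsilon,\delta$ and all $\beta<1/2$. For a majority vote among an odd number $n\ge9$ of parties, a party learns nothing about the other votes. These conclusions concern executions in which everyone is honest, so allowing aborts does not help. They also hold with pairwise oblivious transfer.

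The proof writes the probability of one party's view as the trace of a product of matrices, one for each of three groups of parties. Perfect privacy against active adversaries yields identities between products of adjacent matrices. We apply these identities on a ring made of $k$ copies of the groups, where any nonzero input eventually reaches the clamp. The $k$-th powers of two products therefore have equal traces for all large $k$, which forces equality for $k=1$.

#### 1.1.2 A Matching Protocol

If $n\ge 3t-1$ and $n\ge 2t+1$, every mechanism can be computed with perfect privacy, and honest parties obtain the output except with arbitrarily small probability (Theorem 3). The cost is polynomial in the formula size of the mechanism. The threshold for $n\ge4$ is thus exactly $n\ge3t-1$, which differs from both classical thresholds.

#### 1.1.3 Pure Differential Privacy with an Honest Majority

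For every $t<n/2$ and every circuit, we give an efficient protocol in which each view has the same probability as in the simulation, up to a factor $e^{\pm\eta}$ (Theorem 2). It retains the statistical security and guaranteed output of [5]. A multiplicative error does not introduce a $\delta$, so the protocol preserves pure differential privacy. The bound $t<n/2$ cannot be improved, by the two-party lower bound of [8].

### 1.2 Related Work

Secure noise sampling is surveyed in [22] and further optimized in [23]. Recent actively secure protocols with $t\ge n/3$ provide computational differential privacy [24], [25]. To our knowledge, no earlier general protocol gives unconditional pure differential privacy and guaranteed output for all $t<n/2$.

Perfect active security has been studied for two parties with correlated randomness [9] or oblivious transfer [10]. That notion also constrains the outputs of honest parties. Privacy alone is achieved in [11] against an active server that receives no output. We know of no earlier impossibility result for perfect privacy alone under an honest majority. Running copies of a protocol on a ring is an idea of Fischer, Lynch, and Merritt [7], who used it to rule out agreement without broadcast.

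The closest work to our positive results is by Genkin et al. [12]. They show that deviations from common passive protocols amount to additive errors on wires, and they protect circuits against such errors, obtaining statistical security with abort. We adopt both ideas. Our framework also uses multiplication triples [13], their verification by sacrifice [14], dispute control [15], audits of failed preprocessing [16], and authenticated shares [5]. Theorem 3 combines randomized encodings [17], [19] with party emulation [18]. Multiplicative notions of leakage appear in [20], and [21] uses a uniform component to turn additive errors into multiplicative ones.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. For a vector $\boldsymbol x$ and $T\subseteq[n]$, the restrictions of $\boldsymbol x$ to $T$ and to its complement are $\boldsymbol x_T$ and $\boldsymbol x_{-T}$. A *mechanism* $\mathcal M$ is a function of $n$ inputs from a finite set and of finitely many uniform bits. Inputs are encoded so that every bit string of the right length is valid.

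### 2.2 Secure Multiparty Computation

Protocols have finitely many rounds, and their messages and coins come from finite sets. An adversary corrupts a set $T$ of at most $t$ parties and may be rushing.

**Definition 1.** A protocol for $\mathcal M$ has *$\eta$-pure $t$-privacy* if every adversary has a simulator with the following behavior. Given $\boldsymbol x_T$, it chooses $\boldsymbol x'_T$, receives one sample $y$ of $\mathcal M(\boldsymbol x'_T,\boldsymbol x_{-T})$, and outputs a view such that, for all $\boldsymbol x$ and $v$,

$$e^{-\eta}\Pr[\mathsf{Sim}(\boldsymbol x)=v]\le\Pr[\mathsf{View}(\boldsymbol x)=v]\le e^{\eta}\Pr[\mathsf{Sim}(\boldsymbol x)=v].$$

The case $\eta=0$ is *perfect $t$-privacy*. The protocol has *error* $\beta$ if, in addition, the real view and honest outputs are jointly within statistical distance $\beta$ of the simulated view with $y$ as every honest output.

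We do not bound the running time of simulators. The $t$-privacy condition of [1, Definition 2] implies perfect $t$-privacy for the noiseless query $g$.

### 2.3 Differential Privacy

A mechanism is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(\boldsymbol x)\in S]\le e^\epsilon\Pr[\mathcal M(\boldsymbol x')\in S]+\delta$ for every $S$ and all $\boldsymbol x,\boldsymbol x'$ differing in one entry. A protocol is $(\epsilon,\delta)$-differentially private if every adversary's view satisfies this inequality whenever the differing entry is honest. It has $(\alpha,\beta)$-utility for $g$ if each honest output is, with probability at least $1-\beta$, within $\alpha$ of the value of $g$ on the substituted inputs.

### 2.4 Primitives

Theorem 3 uses two published results.

**Fact 1** ([4], [26]). If $n'\ge3t'+1$, then $n'$ parties with point-to-point channels can evaluate any randomized circuit with private outputs, in polynomial time and with perfect security against $t'$ active corruptions.

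**Fact 2** ([17]). Let $F:\mathbb F^N\to\mathbb F^\ell$ be given by arithmetic formulas over a finite field. There are a matrix $U(\rho)$ and a vector $V(\rho)$, whose entries are polynomials of degree at most two in $\rho\in\mathbb F^m$, with the following properties. For uniform $\rho$, the distribution of $U(\rho)w+V(\rho)$ depends only on $F(w)$. For every $\rho$, the value $F(w)$ can be efficiently recovered from $U(\rho)w+V(\rho)$. All dimensions are polynomial in the formula size.

## 3 Impossibility of Perfect Privacy

In this section, each pair of parties may receive correlated setup values from an arbitrary finite distribution, independently of the other pairs and of the inputs. This covers ideal oblivious transfer [27].

**Lemma 1.** Let $P,Q$ be real square matrices. If $\operatorname{tr}P^k=\operatorname{tr}Q^k$ for all sufficiently large $k$, then $\operatorname{tr}P=\operatorname{tr}Q$.

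*Proof:* For a complex $\lambda\neq0$, let $d_\lambda$ be its algebraic multiplicity as an eigenvalue of $P$ minus its multiplicity for $Q$. Then $\sum_\lambda d_\lambda\lambda^k=0$ for all large $k$. Vandermonde matrices are invertible, so every $d_\lambda$ is zero. □

Partition $[n]$ into nonempty groups $A,B,C$ and a single party $R$, and write $a,b,c$ for the input vectors of the groups. For a function $g$, call $(b,c)$ and $(b',c')$ *equivalent* if

$$g(a,b,c,x_R)=g(a,b',c',x_R)\quad\text{for all }a,x_R.$$

Define equivalence of pairs $(a,b)$ and of pairs $(c,a)$ in the same way. A *ring* is a cyclic sequence $(a_1,b_1,c_1,\dots,a_k,b_k,c_k)$. A *move* replaces two adjacent entries by an equivalent pair.

**Proposition 1.** Let $|A|,|B|,|C|\le t-1$, and let $\Pi$ be perfectly $t$-private for $g$. Let $w=(a,b,c)$ and $w'=(a',b',c')$. Suppose that, for all sufficiently large $k$, the rings formed by $k$ copies of $w$ and by $k$ copies of $w'$ are connected by moves. Then, for every $x_R$, the view of $R$ in an honest execution has the same distribution on $(w,x_R)$ and $(w',x_R)$.

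*Proof:* Fix a view $m$ of $R$ that is consistent with its program on input $x_R$. It lists the coins, setup values, and private messages of $R$, and all broadcasts. Let $p(m)$ be the probability of these coins and setup values. We may assume $p(m)>0$.

A *record* of one group about another lists the private messages between the two groups in both directions, together with the first group's halves of the setup values they share. Define a matrix $\mathbf A(a)$ with rows indexed by the records $u$ of $A$ about $C$, and columns indexed by its records $v$ about $B$. To obtain the entry $(u,v)$, run the members of $A$ on inputs $a$, with the setup values in $u,v$, and feed them the incoming messages listed in $m,u,v$. The entry is the probability that they send exactly the outgoing messages listed there. This probability is over their coins, the setup inside $A$, and their halves of the setup shared with $R$, conditioned on the halves in $m$. Define $\mathbf B(b)$ and $\mathbf C(c)$ cyclically.

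For a record $v$ of $A$ about $B$ and a record $v'$ of $B$ about $A$, let $\mathbf W_1[v,v']$ be the joint probability of their setup values if they list the same messages, and zero otherwise. Define $\mathbf W_2$ for $(B,C)$ and $\mathbf W_3$ for $(C,A)$ likewise.

A transcript occurs exactly when every party, given its incoming messages, produces its outgoing ones. Therefore

$$\Pr[R\text{ sees }m]=p(m)\operatorname{tr}P(w),\qquad P(w)=\mathbf A(a)\mathbf W_1\mathbf B(b)\mathbf W_2\mathbf C(c)\mathbf W_3. \tag{1}$$

Now take any records $u,v$ of $A$. Consider the adversary that corrupts $A\cup\{R\}$ and sends the messages listed in $m,u,v$, whatever it receives. It observes $m,u,v$ with probability

$$p(m)\,\big(\mathbf W_1\mathbf B(b)\mathbf W_2\mathbf C(c)\mathbf W_3\big)[v,u].$$

These records need not be possible for an honest $A$, which is where active corruption is used. If $(b,c)$ and $(b',c')$ are equivalent, the simulator gets the same answer on both to any query. Perfect privacy then gives the matrix identity

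$$\mathbf W_1\mathbf B(b)\mathbf W_2\mathbf C(c)\mathbf W_3=\mathbf W_1\mathbf B(b')\mathbf W_2\mathbf C(c')\mathbf W_3. \tag{2}$$

Corrupting $B\cup\{R\}$ or $C\cup\{R\}$ gives the two cyclic analogues of (2).

Assign to each ring the number $\operatorname{tr}\prod_{j=1}^kP(a_j,b_j,c_j)$. By these identities and the cyclicity of the trace, moves do not change it. Hence $\operatorname{tr}P(w)^k=\operatorname{tr}P(w')^k$ for all large $k$. Lemma 1 and (1) complete the proof. □

**Theorem 1.** Let $4\le n\le3t-2$. Suppose that $g$, defined on $\{0,\dots,d\}^n$, depends only on $\min\{\sum_ix_i,\tau\}$, where $\tau$ is an integer with $1\le\tau<2d(n-1)/3$. Let $\Pi$ be perfectly $t$-private for $g$, possibly using broadcast and pairwise setup. Then, for every party $R$ and input $x_R$, the view of $R$ in an honest execution has the same distribution for all $\boldsymbol x_{-R}\ne\boldsymbol 0$.

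*Proof:* Split the other parties as evenly as possible, with $|A|\ge|B|\ge|C|$. Each group has between $1$ and $t-1$ members. The largest possible sum in $A\cup B$ is $K=d(|A|+|B|)>\tau$.

Any change to two adjacent entries of a ring that preserves their total is a move. Such moves generate all permutations of the individual inputs in the ring. They can therefore bring any two inputs together and transfer a unit between them. So all rings with the same length and total are connected.

Suppose that the total $s$ is at least $\tau$ and is not maximal. Rearrange the ring so that one pair $(a_j,b_j)$ has total $\min\{s,K-1\}$. The remainder fits into the other entries because $s$ is not maximal. The total of this pair is at least $\tau$ and less than $K$, so adding a unit to it is a move. By repetition, every ring with total at least $\tau$ is connected to the ring whose inputs all equal $d$.

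If $\boldsymbol x_{-R}\neq\boldsymbol 0$, then $k\ge\tau$ copies of it have total at least $\tau$. Proposition 1 now applies. □

**Corollary 1.** Let $4\le n\le3t-2$. Even with broadcast and pairwise setup, the following hold.

1) A perfectly $t$-private protocol for $\min\{\sum_ix_i,2\}$ on $\{0,1,2\}^n$ has error at least $1/2$.
2) Let $\tau=\lceil2(n-1)/3\rceil-1$. If a perfectly $t$-private protocol for $\min\{\sum_ix_i,\tau\}$ on $\{0,1\}^n$ has $(\alpha,\beta)$-utility with $\beta<1/2$, then $\alpha\ge(\tau-1)/2$.
3) If $n\ge9$ is odd, then in an honest execution of a perfectly $t$-private protocol for the majority of $n$ bits, each party's view is independent of the other inputs.

*Proof:* For the first two claims, set $x_R=0$ and compare an input of sum $1$ with an input that reaches the clamp. The output of $R$ has the same distribution on both.

For the third claim, $\tau=(n+1)/2<2(n-1)/3$, so all nonzero $\boldsymbol x_{-R}$ give the same distribution. Exchanging $0$ and $1$ shows the same for all $\boldsymbol x_{-R}$ other than the all-one vector. These two classes overlap and cover every input. □

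**Remark.** The proof uses only adversaries that send a fixed list of messages. It is unchanged if only $R$ receives an output, or if the simulator may query $g$ any number of times.

## 4 A Framework for Evaluation up to Additive Errors

Both of our protocols rest on one evaluation procedure. It simulates the adversary's view exactly, even when cheating goes undetected, in terms of a circuit with known errors.

Let $\mathbb F\subseteq\mathbb K$ be finite fields of characteristic two with $|\mathbb F|>n$. Identify the parties with distinct nonzero elements of $\mathbb F$. A circuit $\mathcal C$ over $\mathbb K$ has input gates, uniform random gates, $\mathbb F$-affine gates, multiplication gates, and outputs addressed to individual parties. Its size $|\mathcal C|$ counts all of these. For a vector $e$ indexed by the multiplication gates, $\mathcal C_e$ is the circuit that adds the corresponding entry of $e$ to each product.

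**Proposition 2.** Let $n\ge2t+1$. There is a protocol $\Pi_{\mathcal C}$, running in time polynomial in $n$, $|\mathcal C|$, and $\log|\mathbb K|$, for which every adversary has the following simulator. Given $\boldsymbol x_T$, it chooses $\boldsymbol x'_T$ and $e$, receives the outputs of $T$ in one evaluation of $\mathcal C_e(\boldsymbol x'_T,\boldsymbol x_{-T})$, and produces a view. The real and simulated executions can be coupled so that:

1) the views are always equal;
2) except with probability $(n^2+n|\mathcal C|)/|\mathbb K|$, we have $e=0$ and every honest party obtains its outputs in that evaluation.

### 4.1 The Protocol

*Shared values.* The first $2t+1$ parties are *holders*. A shared value $\langle x\rangle$ consists of polynomials $p_1,\dots,p_n$ over $\mathbb K$ of degree at most $t$, with $x=\sum_jp_j(0)$. Party $j$ knows $p_j$, and holder $k$ knows every $p_j(k)$. Party $j$ *deals* $x$ by choosing a random $p_j$ with $p_j(0)=x$ and sending the holders their points. The other polynomials are then zero. Since the evaluation points lie in $\mathbb F$, affine gates are computed locally, with constants added to $p_1$.

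We use three kinds of shared values.

- A *random value* is the sum of uniform values dealt by all parties.
- For a *zero*, each $j$ sends a uniform $z_{jk}$ to each $k$ and deals $\sum_k(z_{kj}-z_{jk})$. These dealings are added.
- A *triple* starts from random values $\langle a\rangle,\langle b\rangle$. Holder $k$ adds up its points of each to get $a_k,b_k$ and deals $\lambda_ka_kb_k$. Here the $\lambda_k$ are the coefficients for interpolating at $0$ from all holders. The sum of these dealings is $\langle c\rangle$.

*Opening.* To open $\langle x\rangle$, the parties add an unused zero to it, and each $j$ broadcasts its resulting polynomial. Holder $k$ *objects* to $j$ if this polynomial disagrees with its point.

*Faults.* The parties keep a list of *disputed* pairs and a list of *exposed* parties. Messages within a disputed pair are sent by broadcast. An exposed party is replaced by a publicly computed copy with zero inputs and coins, and every pair containing it counts as disputed. Missing or malformed messages are replaced by defaults. There are two kinds of fault.

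- *Holder $k$ objects to $j$.* If $j=k$, this party is exposed. If $\{j,k\}$ is undisputed, it becomes disputed. Otherwise the point of $k$ is public. In that case $j$ is exposed if its polynomial misses the point, and $k$ is exposed if it does not.
- *A check in Step 1 of Fig. 1 fails.* The parties hold an *audit*. Each broadcasts the coins it used and the private messages it received in this step, and everyone recomputes what each party should have sent. A party that should have broadcast something else is exposed. A pair that disagrees about a private message becomes disputed.

After the first fault in a run, the parties restart with fresh coins.

> **Input.** The inputs of $\mathcal C$.
>
> **Protocol.**
>
> 1) Generate a random value $\langle\chi\rangle$, a zero for every opening, and two triples $(a,b,c)$, $(a',b',c')$ for every multiplication in Steps 3 and 4.
>    - For each zero, holder $k$ broadcasts $\sum_jp_j(k)$. Check that these points lie on a polynomial of degree at most $t$ that vanishes at $0$.
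>    - Open $\chi$. For each pair of triples, open $f=\chi a-a'$ and $h=b-b'$. Then open $\chi c-c'-fb'-ha'-fh$, check that it is $0$, and keep only $(a,b,c)$.
> 2) Deal the inputs, and generate a random value for every random gate.
> 3) Evaluate $\mathcal C$. To multiply $\langle x\rangle$ and $\langle y\rangle$, take an unused triple, open $f=x-a$ and $h=y-b$, and compute $\langle c\rangle+f\langle b\rangle+h\langle a\rangle+fh$.
> 4) For each output $\langle o\rangle$ with recipient $R$, do the following.
>    - Generate $t+1$ random values as the coefficients of a polynomial $\kappa$.
>    - For each $i\in[n]$, party $R$ deals uniform keys $\mu_i,\nu_i$. Compute $\langle\sigma_i\rangle=\langle\mu_i\kappa(i)+\nu_i\rangle$.
>    - Each party $i$ deals two uniform masks. Open $\kappa(i)$ and $\sigma_i$ with these masks added.
>    - Open $o+\kappa(0)$.
> 5) For each output, each $i$ sends $(\kappa(i),\sigma_i)$ to $R$. Party $R$ discards pairs that do not match its keys. It interpolates $\kappa$ from the first $t+1$ remaining pairs and recovers $o$. If too few remain, it outputs a default value.

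**Fig. 1:** One run of the protocol $\Pi_{\mathcal C}$

### 4.2 Analysis

*Proof of Proposition 2:* We treat termination, privacy, and correctness in turn.

*Termination.* An honest party is never exposed, and two honest parties are never disputed. Broadcasting the messages of disputed pairs therefore tells the adversary nothing new. An audit that found no discrepancy would exhibit a fully honest execution of Step 1, in which every check passes. So each fault adds a new pair or party to the lists, and there are at most $n^2$ runs.

*What the adversary sees.* Choose a set $T^+$ of $t$ holders containing all corrupted holders, and let $H$ be the other $t+1$ holders. For a corrupted dealer $j$, define $p_j$ by interpolating the points it sent to $H$. Every shared value is now well defined. The *extended view* is the adversary's view together with all points received by $T^+$. It determines the polynomials of corrupted parties and the values of all polynomials on $T^+$. Four facts follow.

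(a) The points that an honest dealer sends to $T^+$ are uniform and independent of the dealt value. In particular, a random value is uniform and independent of the extended view until something depending on it is opened.

(b) The honest constant terms of a zero are uniform subject to their sum, and the extended view determines that sum. Thus $\sum_jp_j$ is already known on $T^+\cup\{0\}$, and checking the zero reveals nothing. If the check passes, the broadcast polynomial agrees with $\sum_jp_j$ on $H$, so the shared value is exactly $0$.

(c) An opening of $x$ can be simulated from $x$ and the extended view. Indeed, by (b), the honest constant terms are uniform subject to having sum $x-\sum_{j\in T}p_j(0)$. Together with the points on $T^+$, they determine the honest broadcasts. All honest objections are also determined by the extended view. If nobody objects, each broadcast polynomial agrees with $p_j$ on $H$, so everyone learns exactly $x$.

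(d) Let $P_a,P_b$ be the sums of the polynomials of $\langle a\rangle,\langle b\rangle$ in a triple. Each $k\in H$ deals $\lambda_kP_a(k)P_b(k)$. Hence $c=ab+\delta$, where

$$\delta=\sum_{k\in T^+}\big(\text{value dealt by }k-\lambda_kP_a(k)P_b(k)\big).$$

The extended view determines this error.

*Simulation.* Step 1 uses no inputs, so the simulator plays the honest parties faithfully there, including in audits. Suppose that the step succeeds. The opened $f,h$ are masked by $a',b'$. The third opened value is $\chi\delta-\delta'$, where $\delta,\delta'$ are the errors of the two triples. Conditioned on the extended view, the values $a,b$ of all kept triples are therefore independent and uniform. From here on the simulator uses only the extended view.

It simulates Step 2 by (a), reads $\boldsymbol x'_T$ from the corrupted polynomials, and reads $e$ from (d). Each multiplication in Step 3 yields $xy+\delta$, so the wires carry an evaluation of $\mathcal C_e$. The values opened during multiplications are uniform and independent of that evaluation, and the simulator applies (c) to them.

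In Step 4, values hidden by honest masks are uniform. The adversary learns $\kappa(i)$ and $\sigma_i$ only for $i\in T$. Such a $\sigma_i$ is uniform if $R$ is honest. Otherwise it is determined by $\kappa(i)$ and the extended view. Since $|T|\le t$, the pad $\kappa(0)$ is independent of these values, so $o+\kappa(0)$ is uniform.

Thus Steps 1–4, and hence all runs ending in a fault, are simulated exactly with no query. Conditioned on the extended view, the random gates of the current run remain uniform. When a run reaches Step 5, the simulator makes its single query $(\boldsymbol x'_T,e)$. For each corrupted recipient, the answer $o$ determines $\kappa(0)$. The simulator samples $\kappa$ subject to this value and its values on $T$, and computes the honest messages from the known keys and errors. This proves the first claim.

*Correctness.* All errors are fixed before the uniform value $\chi$ is opened. If a kept triple has $\delta\ne0$, its check passes only when $\chi=\delta'/\delta$. Over all runs, an erroneous triple is kept with probability at most $n^2/|\mathbb K|$.

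Otherwise $e=0$, and an honest recipient accepts all honest pairs, of which there are at least $t+1$. For corrupted $i$, its key $\mu_i$ is uniform given the adversary's view, because $\nu_i$ masks $\sigma_i$. A false $\kappa(i)$ is therefore accepted with probability $1/|\mathbb K|$. A union bound over parties and outputs proves the second claim. □

## 5 Two Protocols beyond One Third

Fix an $\mathbb F$-linear projection $\pi:\mathbb K\to\mathbb F$, and let $\operatorname{Tr}:\mathbb F\to\{0,1\}$ be the absolute trace. The map $\operatorname{Tr}\circ\,\pi$ turns any element of $\mathbb K$ into a bit, and a uniform element into a uniform bit. We apply it to all inputs and random gates feeding a mechanism. Honest parties input a fixed preimage of each of their bits.

### 5.1 The First Protocol

The first protocol makes the output almost uniform whenever a harmful error occurs. The output space is much smaller than $\mathbb K$, so the deviation from uniform is small relative to the probability of each single output.

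**Theorem 2.** Let $n\ge2t+1$ and $0<\eta<1$. Every mechanism $\mathcal M$ given by a Boolean circuit has a protocol, using broadcast, with $\eta$-pure $t$-privacy and error $\eta$. Its running time is polynomial in $n$, the circuit size, and $\log(1/\eta)$.

*Proof:* Let $\mathcal M$ have $\ell$ output bits, and take the smallest $\mathbb F$ with $|\mathbb F|\ge\max\{2^\ell,n+1\}$. Let $\mathcal C^0$ extract bits as above, evaluate $\mathcal M$, and encode the result as $y\in\mathbb F$. The trace is computed by repeated squaring, so $\mathcal C^0$ has polynomial size.

For each multiplication gate of $\mathcal C^0$, with operands $a,b$ and result $c$, add four random gates $r,r',s,s'$ and compute

$$u=r\cdot a,\qquad u'=r'\cdot a,\qquad v=u\cdot b-r\cdot c,\qquad v'=r'\cdot u-r\cdot u'.$$

Let $z$ be the sum of $s\cdot v+s'\cdot v'$ over all these gates. The circuit $\mathcal C$ gives $o=\pi(y+z)$ to every party, and the parties run $\Pi_{\mathcal C}$.

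Fix an error vector $e$. At each gate write $c=ab+\delta_0$, $u=ra+\delta_1$, and $u'=r'a+\delta_2$. Then

$$v=\delta_1b-\delta_0r+\delta_3,\qquad v'=\delta_1r'-\delta_2r+\delta_4,\qquad z=\delta_5+\sum(sv+s'v'),$$

where $\delta_3,\delta_4,\delta_5$ are determined by $e$. Call $e$ *harmless* if $\delta_0,\dots,\delta_4$ vanish at every gate. In that case $y$ is a correct sample and $o=y+\pi(\delta_5)$.

Otherwise, take a gate where one of them is nonzero.

- If $\delta_0\ne0$, then $v$ is uniform, since $r$ is independent of $b$.
- If $\delta_1\ne0$ or $\delta_2\ne0$, then $v'$ is uniform.
- In the remaining case, $(v,v')=(\delta_3,\delta_4)\ne(0,0)$.

So all $v,v'$ vanish with probability at most $1/|\mathbb K|$. When they do not, the gates $s,s'$ make $z$ uniform and independent of $y$. Hence, for all inputs and every $\omega\in\mathbb F$,

$$\frac{1-1/|\mathbb K|}{|\mathbb F|}\le\Pr[o=\omega]\le\frac1{|\mathbb F|}+\frac1{|\mathbb K|}. \tag{3}$$

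Choose $\mathbb K$ with $|\mathbb K|\ge\eta^{-1}\max\{2|\mathbb F|,\,n^2+n|\mathcal C|\}$. This is possible with $\log|\mathbb K|$ polynomially bounded, since $|\mathcal C|$ does not depend on $\mathbb K$.

Our simulator runs the simulator of Proposition 2, submits the bits extracted from its inputs, and receives $y$. It answers with $y+\pi(\delta_5)$ if $e$ is harmless, and with a uniform element of $\mathbb F$ otherwise. By (3), conditioned on everything before the query, each answer has its true probability up to a factor $e^{\pm\eta}$. Averaging and post-processing preserve this bound, which proves privacy. The answer is exact when $e=0$, so the second claim of Proposition 2 bounds the error by $\eta$. □

### 5.2 The Second Protocol

An error in the computation of a party's output can reveal something only if that party is corrupted. In this case at most $t-1$ of the other $n-1$ parties are corrupted. If $n\ge3t-1$, they can prepare a randomized encoding for that party with perfect security.

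**Theorem 3.** Let $n\ge\max\{3t-1,2t+1\}$ and $0<\beta<1$. Every mechanism $\mathcal M$ has a protocol, using broadcast, with perfect $t$-privacy and error $\beta$. Its running time is polynomial in $n$, the Boolean formula size of $\mathcal M$, and $\log(1/\beta)$.

*Proof:* Take $n<|\mathbb F|\le2n$. Let $w$ be the vector obtained by applying $\pi$ to the inputs and to the random gates that supply the coins of $\mathcal M$. Let $F(w)$ be the result of applying $\operatorname{Tr}$ and then $\mathcal M$. The trace has degree at most $n$, so $F$ has arithmetic formulas of polynomial size.

For each party $R$, obtain a uniform $\rho_R$ by applying $\pi$ to fresh random gates. The circuit $\mathcal C$ gives $R$ the encoding $U(\rho_R)w+V(\rho_R)$ of Fact 2, which $R$ decodes. Call the multiplications that compute $U(\rho_R)$ and $V(\rho_R)$ the *$R$-gates*. Every other multiplication is of an entry of $U(\rho_R)$ by an entry of $w$.

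We run $\Pi_{\mathcal C}$, but generate both triples of each $R$-gate differently. The parties other than $R$ use Fact 1 with threshold $t-1$ to evaluate the following functionality. It samples uniform $a,b$. For each of $a$, $b$, and $ab$, it picks uniform polynomials $(p_j)_{j\ne R}$ of degree at most $t$ whose constant terms sum to that value. It gives $p_j$ to $j$ and $p_j(k)$ to each holder $k\ne R$.

Each $j\ne R$ then sends its points to all holders, as in a dealing, and $p_R=0$. A holder $k\ne R$ that sees a mismatch announces a failed check. All of this belongs to Step 1 and never fails in an honest execution, so the termination argument is unchanged. The rest of the analysis depends on whether $R$ is corrupted.

*If $R\in T$,* the emulation has at most $t-1$ corrupted participants and $n-1\ge3(t-1)+1$, so it is perfectly secure. Also $R\notin H$. If no check fails, the points held by $H$ are those chosen by the functionality, and the triples have error zero with certainty. At least one $j\ne R$ is honest, so $a,b$ are uniform given the extended view. The proof of Proposition 2 applies to these triples.

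*If $R\notin T$,* add to the extended view all data from the generation of these triples, and also $\rho_R$ once it is generated. These data are independent of the inputs, the other random gates, and the other hidden triple values. The simulator samples them as in a real execution. They determine the errors and the opened values at the $R$-gates. The resulting wires enter only multiplications that use ordinary triples, and the outputs of $R$. The rest of the simulation is therefore unaffected. The check with $\chi$ covers these triples as before.

Consequently, each corrupted $R$ receives $U(\rho_R)w+V(\rho_R)$ plus a vector determined by $e$. Here $w$ is computed by affine gates and has no errors, and the $\rho_R$ for $R\in T$ are independent and uniform. By Fact 2, all these outputs can be sampled exactly from the single value $F(w)$, which is a sample of $\mathcal M$. This proves perfect privacy.

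When $e=0$, every correctly delivered encoding decodes to $F(w)$. Taking $|\mathbb K|\ge(n^2+n|\mathcal C|)/\beta$ gives error $\beta$. □

**Corollary 2.** Let $n\ge4$ and $t\ge1$, and assume broadcast. Every mechanism has perfectly $t$-private protocols with arbitrarily small error if and only if $n\ge3t-1$.

*Proof:* For $n\ge4$, the condition implies $n\ge2t+1$, so Theorem 3 applies. The converse is the first claim of Corollary 1. □

## 6 Application to Differential Privacy and Comparison

Suppose that $\mathcal M$ is $(\epsilon,0)$-differentially private. A simulator chooses its query independently of the honest inputs and post-processes the answer, so its output is $(\epsilon,0)$-differentially private. By Definition 1, a protocol with $\eta$-pure $t$-privacy is then $(\epsilon+2\eta,0)$-differentially private.

If $\mathcal M$ adds independent noise to $g$, a simulator given the value of $g$ can add the noise itself. Theorem 3 therefore gives the exact simulation, differential privacy, and utility required in [1]. Theorem 2 gives the following version of the discrete Laplace mechanism.

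**Corollary 3.** Let $n\ge2t+1$, and assume broadcast. Let $g$ be an integer-valued query of sensitivity $\Delta$. Let $\epsilon>0$, $0<\beta<1$, $0<\eta\le1/4$, and $\alpha=(\Delta/\epsilon)\ln(2/\beta)$. There is a protocol that is $(\epsilon+5\eta,0)$-differentially private and has $(\alpha,\beta+3\eta)$-utility for $g$ against $t$ active corruptions. Its running time is polynomial in $n$, the circuit size of $g$, $\log(2+\alpha)$, and $\log(1/\eta)$.

*Proof:* Take the least odd integer $q>2(\max|g|+\alpha)$, and represent $\mathbb Z_q$ by integers centered at zero. Let $L$ have the discrete Laplace distribution $\Pr[L=k]\propto e^{-\epsilon|k|/\Delta}$, so that $\Pr[|L|>\alpha]\le\beta$. Let $\mathcal D^*$ be the mixture of $L\bmod q$, with weight $1-\eta$, and the uniform distribution, with weight $\eta$. A shift by at most $\Delta$ changes each probability of $\mathcal D^*$ by a factor at most $e^\epsilon$.

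The variable $L$ is a difference of two geometric variables, whose binary digits are independent coins [2]. A circuit of polynomial size therefore samples a distribution $\mathcal D$ within statistical distance $\eta^2/q$ of $\mathcal D^*$. Since $\mathcal D^*\ge\eta/q$ everywhere, $\mathcal D/\mathcal D^*\in[1-\eta,1+\eta]$. Adding noise from $\mathcal D$ to $g$ is thus $(\epsilon+3\eta,0)$-differentially private with $(\alpha,\beta+2\eta)$-utility. Apply Theorem 2. □

An honest majority is necessary for such a result. For constant $\epsilon$, every two-party $(\epsilon,0)$-differentially private protocol for the inner product of $k$-bit vectors has error $\Omega(\sqrt k/\log k)$ with constant probability [8]. For $n=2t$, merging each half of the parties into one transfers this bound, with $k=t$, to the sensitivity-one query $\sum_{i\le t}x_ix_{t+i}$.

**TABLE 1:** Unconditional protocols with active security and guaranteed output, applied to an $(\epsilon,0)$-differentially private mechanism

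| Reference | Number of parties | Broadcast | Simulation of the view | Differential privacy | Efficient for |
|---|---|---|---|---|---|
| [1], [4] | $n\ge3t+1$ | Not needed | Exact | $(\epsilon,0)$ | Circuits |
| Theorem 3 | $n\ge\max\{3t-1,2t+1\}$ | Assumed | Exact | $(\epsilon,0)$ | Formulas |
| [5] | $n\ge2t+1$ | Assumed | Statistical | $(\epsilon,\delta)$, $\delta>0$ | Circuits |
| Theorem 2 | $n\ge2t+1$ | Assumed | Within a factor $e^{\pm\eta}$ | $(\epsilon+2\eta,0)$ | Circuits |

By Corollary 1, $\eta$ cannot in general be set to zero in Theorem 2 when $4\le n\le3t-2$.

## 7 Conclusion

We determined the corruption thresholds of two privacy guarantees against static active adversaries in a network with broadcast. For $n\ge4$, exact simulation of the adversary's view is possible for all functions precisely when $n\ge3t-1$, even if outputs may occasionally be wrong. Pure differential privacy with the accuracy of a trusted curator needs only an honest majority. We leave open whether Theorem 3 can be made efficient for general circuits when $n\in\{3t-1,3t\}$, and whether our protocols extend to adaptive corruptions.
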